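# Polarized Cores in Signed Networks: A Short Hardness Proof via Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core-2PC problem asks for two disjoint communities in a signed graph whose least polarized member has the largest possible *net degree balance*. It was recently shown to be **NP**-hard by a reduction from Satisfactory Partition that uses two kinds of gadgets and $O(n^4)$ nodes.

We give a gadget-free proof. To test whether a graph has an independent set of size $k$, add $k$ nodes adjacent to all original nodes, make every edge negative, and ask for minimum balance $k$. Provided $k$ exceeds the maximum degree, which padding ensures, correctness follows from two one-line inequalities. The reduction uses at most $4n$ nodes and needs no positive edges. The same construction shows that the generalized-mean problem P-Mean-2PC is **NP**-hard for every fixed $p<0$, even when an additive error of $|V|^{1-\varepsilon}$ is allowed.

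## 1 Introduction

A signed graph records which pairs of individuals are friendly and which are hostile. Polarization appears in such a graph as two camps with friendly ties inside and hostile ties across, possibly among many bystanders. The 2-Polarized-Communities (2PC) problem of Bonchi et al. (2019) searches for these camps. Its objective averages, over the selected nodes, the number of incident edges that fit this pattern minus the number that violate it.

Anonymous (2026) replaces the average by an exponential mean with parameter $p$, obtaining the family P-Mean-2PC. The limit $p\to-\infty$, called Core-2PC, scores a solution by its worst node. Hardness of the family as a whole is inherited from 2PC, which is the case $p=0$. The main new hardness result of that work is its Theorem 3: Core-2PC is **NP**-hard.

A reduction to Core-2PC must cope with two freedoms: any node may stay neutral, and a selected node may join either side. The existing proof starts from a problem in which all nodes must be partitioned into two nonempty parts, so it needs gadgets to forbid neutrality and to separate some pair of nodes. We start from Independent Set, where deciding which nodes to omit is the problem itself. Only the choice of side remains to be controlled, and a degree bound does this.

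**Contributions.**

- We prove that Core-2PC is **NP**-hard, even without positive edges (Theorem 1). The proof has no intermediate lemmas and assumes only the hardness of Independent Set.
- We extend the argument to every fixed $p<0$ and to additive approximation (Theorem 2). This also proves the hardness of P-Mean-2PC without using that of 2PC. Theorem 1 does not depend on this extension.

Both proofs appear in full in ***Appendix*** A.

## 2 Related Work

**Hardness of polarized community detection.** Bonchi et al. (2019) prove 2PC hard by attaching a large positive clique to each node of a two-cluster correlation clustering instance. The only earlier proof for Core-2PC that we know of is that of Anonymous (2026). It reduces from Satisfactory Partition, which was introduced by Gerber & Kobler (2000) and proved **NP**-complete by Bazgan et al. (2006). The input nodes are arranged in a cycle, and consecutive nodes are linked by many clique-based agreement and disagreement gadgets. The whole construction is repeated $n$ times, once for each choice of a consecutive pair to separate. One lemma shows that each gadget is selected entirely or not at all, and a second propagates selection around the cycle. The result has $O(n^4)$ nodes and $O(n^5)$ edges. Like that proof, ours uses a threshold that leaves no slack, but it needs none of these components.

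**Dense subgraphs with negative edges.** Tsourakakis et al. (2019) show that the densest subgraph problem is hard when weights may be negative. Kim et al. (2023) reduce Clique to a signed core problem with separate bounds on positive and negative degrees. Both problems select a single node set, so a negative edge is never helpful. In Core-2PC, it becomes helpful as soon as its endpoints take opposite sides.

**Independent sets and induced bicliques.** Joining a graph to $k$ new independent nodes is the folklore reduction from Independent Set to finding an induced $K_{k,k}$. Khot & Raman (2002) use related joins for hereditary properties. Padding with isolated nodes and replacing nodes by copies are also standard. Our contribution is the observation that, when $k$ exceeds the maximum degree, this join also captures Core-2PC, although solutions to that problem may contain inconsistent edges.

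## 3 Preliminaries

**Signed graphs.** A *signed graph* $G=(V,E^+,E^-)$ is a simple undirected graph whose edges are divided into positive and negative ones. A *solution* is a pair $S_{1,2}=\{S_1,S_2\}$ of disjoint subsets of $V$, called *communities*, with $S_1\cup S_2\neq\emptyset$. Nodes of $S_1\cup S_2$ are *selected*. We write $d_X(u)$ for the number of neighbors of $u$ in a set $X$.

**Net degree balance.** An edge between selected nodes is *consistent* if it is positive and lies within a community, or negative and joins the two communities. Any other edge between selected nodes is *inconsistent*. The *(net degree) balance* $d^\pm(u)$ of a selected node $u$ is its number of consistent edges minus its number of inconsistent edges. When all edges are negative, this reads

$$d^\pm(u)=d_{S_{3-a}}(u)-d_{S_a}(u)\qquad\text{for }u\in S_a,\ a\in\{1,2\}.\tag{1}$$

**Independent sets.** Given a simple graph $H$ on $n$ nodes and an integer $1\le k\le n$, Independent Set asks whether $H$ has $k$ pairwise nonadjacent nodes. This is Clique on the complement graph, and it is **NP**-complete (Karp, 1972). We use no other external result.

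## 4 Problem Definition and Complexity Results

The following definition and problems are those of Anonymous (2026).

**Definition 1** ($p$-polarity)**.** For a solution $S_{1,2}$ with $U=S_1\cup S_2$ and a real $p\ne0$, let

$$E_p(S_{1,2})=\frac1p\log\Big(\frac1{|U|}\sum_{u\in U}e^{p\,d^\pm(u)}\Big),\qquad E_{-\infty}(S_{1,2})=\min_{u\in U}d^\pm(u).$$

Let $E_0(S_{1,2})$ be the arithmetic mean of the balances.

**Problem 1** (P-Mean-2PC)**.** Given a signed graph and a real $p$, find a solution maximizing $E_p$.

**Problem 2** (Core-2PC)**.** Given a signed graph, find a solution maximizing $E_{-\infty}$.

**Theorem 1.** *Core-2PC is **NP**-hard, and its decision version is **NP**-complete, even when $E^+=\emptyset$.*

The proof adds a set $R$ of $k$ nodes adjacent to all nodes of an Independent Set instance $H$. Since $k$ exceeds every degree in $H$, no node of $H$ reaches balance $k$ without help from $R$. But $R$ gives a net benefit to at most one side, so all selected nodes of $H$ take that side. Every edge between them is then inconsistent. As $R$ supplies at most $k$, they cannot afford a single such edge.

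The argument tolerates some slack if every node of $H$ is first replaced by many copies. This gives the following extension.

**Theorem 2.** *Fix $p\in[-\infty,0)$ and $\varepsilon\in(0,1)$. It is **NP**-hard to find a solution whose $p$-polarity is within an additive $|V|^{1-\varepsilon}$ of the optimum, even when $E^+=\emptyset$. In particular, P-Mean-2PC is **NP**-hard.*

## 5 Conclusion

The hardness of Core-2PC follows from a single graph join, and the same join handles every fixed negative $p$. Unless **P** = **NP**, Theorem 2 rules out additive guarantees of $|V|^{1-\varepsilon}$ in this range for all polynomial-time algorithms, including peeling. It does not rule out constant-factor approximation, and it does not address finite $p>0$.

## A Proofs

**Theorem 1.** *Core-2PC is **NP**-hard, and its decision version is **NP**-complete, even when $E^+=\emptyset$.*

**Decision problems.** The decision version takes a signed graph and an integer threshold, and asks for a solution in which every balance is at least the threshold. It lies in **NP**, since the balances of a given solution can be computed directly.

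Let $H=(V_H,E_H)$ and $k$ be an instance of Independent Set, with $n$ nodes and maximum degree $\Delta_H$. We may assume that

$$\Delta_H<k\le n.\tag{2}$$

Indeed, adding $n$ isolated nodes and replacing $k$ by $k+n$ preserves the answer and gives an instance satisfying Eq. 2.

**Construction.** Add to $H$ a set $R$ of $k$ new, pairwise nonadjacent nodes, each adjacent to every node of $H$. Make all edges negative, including those of $H$, and call the result $G(H,k)$. The threshold is $k$. This takes polynomial time and, including the padding, at most quadruples the number of nodes.

*Proof.* We show that $H$ has an independent set of size $k$ if and only if $G(H,k)$ has a solution with all balances at least $k$.

($\Rightarrow$) If $I$ is an independent set of size $k$, take $S_1=I$ and $S_2=R$. Each selected node has $k$ neighbors in the other community and none in its own, so its balance is $k$.

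($\Leftarrow$) Suppose all balances are at least $k$, and put

$$\sigma=|R\cap S_2|-|R\cap S_1|.$$

Swapping the communities if necessary, we have $0\le\sigma\le k$. By Eq. 1, the edges to $R$ contribute $+\sigma$ to the balance of each node of $V_H\cap S_1$, and $-\sigma$ to that of each node of $V_H\cap S_2$. Let $I$ be the set of selected nodes of $H$. It is nonempty, since $R$ spans no edges and $k>0$.

1. *$I$ lies in $S_1$.* A node $v\in I\cap S_2$ would have
$$d^\pm(v)\le\Delta_H-\sigma<k.$$
2. *$I$ is independent.* By Step 1, every $v\in I$ satisfies
$$k\le d^\pm(v)=\sigma-d_I(v)\le k-d_I(v).$$
Hence $d_I(v)=0$ and $\sigma=k$.
3. *$I$ is large.* Since $\sigma=k$, we have $R\subseteq S_2$. A node of $R$ therefore has balance $|I|$, so $|I|\ge k$. $\square$

The solution built in ($\Rightarrow$) has $|S_1|=|S_2|=k$, while ($\Leftarrow$) applies to every solution. Hardness therefore persists if both communities must be nonempty, or of equal size.

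&nbsp;

**Theorem 2.** *Fix $p\in[-\infty,0)$ and $\varepsilon\in(0,1)$. It is **NP**-hard to find a solution whose $p$-polarity is within an additive $|V|^{1-\varepsilon}$ of the optimum, even when $E^+=\emptyset$. In particular, P-Mean-2PC is **NP**-hard.*

**Construction.** Let $(H,k)$ satisfy Eq. 2, and let $t$ be a positive integer. Form $H_t$ by replacing each node of $H$ with $t$ copies, two copies being adjacent exactly when their originals are adjacent. Put

$$G_t=G(H_t,kt),\qquad \delta=\frac{t}{n+1}.$$

**Lemma 1.** *If $G_t$ has a solution with all balances greater than $kt-\delta$, then $H$ has an independent set of size $k$.*

*Proof.* Define $\sigma$ as before, so that now $0\le\sigma\le kt$. Let $I$ be the set of selected nodes of $H_t$. It is nonempty because $R$ spans no edges and $kt-\delta>0$.

A node of $I\cap S_2$ would have balance at most $t\Delta_H-\sigma\le kt-t<kt-\delta$. Thus $I\subseteq S_1$, and every $v\in I$ satisfies

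$$kt-\delta<\sigma-d_I(v)\le kt-d_I(v).$$

It follows that $d_I(v)<\delta$ and $\sigma>0$. In particular, $R\cap S_2$ contains a node. Its balance is $|I|$, so $|I|>kt-\delta$.

Call a node of $H$ *heavy* if at least $\delta$ of its copies lie in $I$. If two heavy nodes were adjacent, a selected copy $v$ of either would have $d_I(v)\ge\delta$. So the heavy nodes form an independent set. If there were at most $k-1$ of them, then

$$|I|\le(k-1)t+n\delta=kt-\delta,$$

a contradiction. $\square$

*Proof of Theorem 2.* Consider a solution with minimum balance $m$. For finite $p<0$, the average of $e^{p\,d^\pm(u)}$ over the selected nodes is at least $e^{pm}/|V|$. Applying the decreasing function $\frac1p\log(\cdot)$ gives the standard bound

$$m\ge E_p(S_{1,2})-\frac{\log|V|}{|p|}.\tag{3}$$

This also holds for $p=-\infty$ if the last term is read as $0$.

Set $c=\lceil2/\varepsilon\rceil$ and $t=n^c$. Then $G_t$ has $|V|=(n+k)t\le2n^{c+1}$ nodes and can be built in polynomial time. Since $\delta\ge n^{c-1}/2$ and $(c+1)(1-\varepsilon)<c-1$, we have

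$$|V|^{1-\varepsilon}+\frac{\log|V|}{|p|}<\delta\tag{4}$$

once $n$ exceeds a constant depending only on $p$ and $\varepsilon$. Smaller instances can be decided by enumeration.

Now take any solution of $G_t$ whose $p$-polarity is within $|V|^{1-\varepsilon}$ of the optimum. If $H$ has an independent set of size $k$, then its $kt$ copies and $R$ form a solution with all balances equal to $kt$, so the optimum is at least $kt$. By Eqs. 3 and 4, the given solution then has minimum balance greater than $kt-\delta$. If $H$ has no such set, Lemma 1 shows that its minimum balance is at most $kt-\delta$. Comparing the minimum balance with the rational number $kt-\delta$ therefore decides Independent Set. $\square$
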